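\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\MakeUppercase{Convergence of Gradient Boosting by a Telescoping Sum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient boosting minimizes a convex risk by adding one weak learner at a
time. Biau and Cadre proved, by two separate arguments, that its two standard
versions drive the risk to its infimum over the linear span of the weak
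learners. We obtain both theorems from one short argument, which looks at the
past iterate of smallest slope and then telescopes a finite sum. It needs no
compactness, no distinction of cases, and no theorem on series, and it removes
the strong convexity assumption from the second theorem. We also reprove their
consistency theorem, with a one-dimensional leave-one-out computation in place
of empirical process theory.
\end{abstract}

\section{Introduction}

Boosting builds an accurate predictor out of many crude ones \citep{FS97}.
Since the work of \citet{MBBF00} and \citet{F01}, it is commonly viewed as a
gradient descent in a function space, in which each move must follow the
direction of a weak learner. This restriction makes convergence a real
question. The directional derivatives along all weak learners may be small at
a point that is far from optimal, and the coefficients of the model may grow
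without bound.

\citet{BC17} answered the question for both classical algorithms (their
Theorems 3.1 and 3.2). For the first, they treat stationary iterates
separately, extract a subsequence, and apply Kronecker's lemma to the monotone
step sizes. For the second, whose steps need not be monotone, they bound the
iterates by strong convexity, and then use weak compactness and two nested
subsequences.

Closely related results exist for other step rules. \citet[Theorem 4.1]{ZY05}
unroll a recursion for the excess risk, assuming that the allowed step sizes
have a divergent sum. Nearest to our setting is \citet[Theorem 5.1]{T12}, who
treats adaptive steps on a bounded sublevel set. His proof separates summable
from nonsummable steps, and handles the latter with the Abel--Dini theorem and
weak$^*$ compactness; his Theorem 5.2 derives a rate from a multiplicative
potential. In finite dimension, \citet{DST22} show, within their theory of
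convexity at infinity, that steepest descent minimizes a smooth convex function
even when no minimizer exists. More recently, \citet{BBF26} obtain rates for
elliptic objectives and norming dictionaries.

Our aim is to reach the theorems of Biau and Cadre with as little machinery as
possible. We keep a classical estimate: the excess risk is at most the steepest
available slope times a sum of absolute coefficients. This is Lemma 3.1 of
\citet{T12}; it also underlies the proofs of \citet{ZY05} and \citet{BC17}, and
goes back to \citet{J87} for the squared loss. We apply it at the iterate whose
slope is the \emph{smallest so far}. That slope, multiplied by any earlier step
size, is at most twice the decrease in risk that the step produced, and these
decreases telescope. The running minimum is suggested by Biau and Cadre's own
step rule, and the splitting of a sum into a fixed head and a small tail appears
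in both \citet{ZY05} and \citet{BC17}. The contribution is the observation that
these elementary devices suffice, for both algorithms at once.

Section~\ref{s2} sets up the problem, and Section~\ref{s3} contains the
convergence proof. Section~\ref{s4}, which can be read independently, treats the
consistency theorem (their Theorem 4.1), with two supporting lemmas in
Section~\ref{s5}. Our theorems carry the same numbers as the originals. Like the
originals, they state limits rather than rates, and none of our proofs relies
on a result from the papers cited.

\section{Gradient boosting}\label{s2}

This section recalls the framework of \citet{BC17}.

\subsection{Mathematical context}

Let $(X,Y)$ be a random pair in
$\mathscr X\times\mathscr Y\subset\R^d\times\R$. Its law is arbitrary, and may
in particular be an empirical measure. Write $\mu_X$ for the law of $X$ and
$\|\cdot\|$ for the norm of $L^2(\mu_X)$. The loss
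$\psi:\R\times\mathscr Y\to\R_+$ is convex in its first argument, with a
subgradient $\xi$, so that
\begin{equation}\label{sub}
\psi(x_1,y)\ge\psi(x_2,y)+\xi(x_2,y)(x_1-x_2).
\end{equation}
The risk of $F\in L^2(\mu_X)$ is $C(F)=\E\psi(F(X),Y)$. The assumptions are as
follows.

\begin{itemize}
\item[$\mathbf{A_1}$] $\E\psi(0,Y)<\infty$, and the map
$F\mapsto\E|\partial_x^-\psi(F(X),Y)|^2+\E|\partial_x^+\psi(F(X),Y)|^2$ is
locally bounded on $L^2(\mu_X)$.
\item[$\mathbf{A_2}$] For some $\alpha>0$, the functions
$x\mapsto\psi(x,y)-\alpha x^2/2$, $y\in\mathscr Y$, are convex.
\item[$\mathbf{A_3}$] For some $L>0$ and all real $x_1,x_2$,
$|\E(\xi(x_1,Y)-\xi(x_2,Y)\mid X)|\le L|x_1-x_2|$.
\end{itemize}
(The exceptional null set in $\mathbf{A_3}$ can be chosen independently of
$x_1,x_2$: consider rational points first, and then use the monotonicity of
$\xi(\cdot,y)$.)

Under $\mathbf{A_1}$, the variable $\xi(F(X),Y)$ is square integrable. Hence
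\[
\ell_F(H)=-\E\,\xi(F(X),Y)H(X)
\]
is a continuous linear form on $L^2(\mu_X)$, which measures the downhill slope
at $F$ in the direction $H$. Also $C(F)<\infty$, by \eqref{sub} with $x_1=0$.
Two applications of \eqref{sub} give
$\ell_{F+H}(H)\le C(F)-C(F+H)\le\ell_F(H)$. Conditioning on $X$ and using
$\mathbf{A_3}$ gives $|\ell_{F+H}(H)-\ell_F(H)|\le L\|H\|^2$. Therefore, for all
$F,H\in L^2(\mu_X)$,
\begin{equation}\label{two}
\ell_F(H)-L\|H\|^2\;\le\;C(F)-C(F+H)\;\le\;\ell_F(H).
\end{equation}
In particular, $C$ is continuous. The two convergence theorems use nothing about
$C$ beyond \eqref{two} and $C\ge0$.

\subsection{Some examples}

The squared loss $(y-x)^2$ meets all three assumptions when $\E Y^2<\infty$. The
logit loss $\log(1+e^{-yx})$, $y=\pm1$, meets $\mathbf{A_1}$ and $\mathbf{A_3}$
but not $\mathbf{A_2}$, and its risk has no minimizer on separable data. The
nondifferentiable loss $|y-x|$ meets $\mathbf{A_1}$ and $\mathbf{A_3}$ when
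$\E|Y|<\infty$ and $Y$ has a uniformly bounded conditional density given $X$.

\subsection{Two algorithms}

We write $\lin(\cdot)$ for the set of finite linear combinations. As in
\citet{BC17}, the extrema below are assumed to be attained, and ties are broken
arbitrarily.

\paragraph{Algorithm 1 \citep{MBBF00}.}
The class $\mathscr F\subset L^2(\mu_X)$ is symmetric
($\mathscr F=-\mathscr F$) and consists of $0$ and functions of norm one. Given
$F_0\in\mathscr F$ and $w_0>0$, set, for $t\ge0$,
\[
f_{t+1}\in\argmax_{f\in\mathscr F}\ell_{F_t}(f),\qquad
w_{t+1}=\min\Big(w_t,\frac{\ell_{F_t}(f_{t+1})}{2L}\Big),\qquad
F_{t+1}=F_t+w_{t+1}f_{t+1}.
\]

\paragraph{Algorithm 2 \citep{F01}.}
The class $\mathscr P\subset L^2(\mu_X)$ is stable under multiplication by real
numbers. Given $F_0\in\mathscr P$ and $\nu>0$, set, for $t\ge0$,
\[
f_{t+1}\in\argmin_{f\in\mathscr P}\big(\|f\|^2-2\ell_{F_t}(f)\big),\qquad
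F_{t+1}=F_t+\nu f_{t+1}.
\]
In other words, $f_{t+1}(X)$ is a least squares fit to $-\xi(F_t(X),Y)$.

\section{Convergence of the algorithms}\label{s3}

\subsection{Algorithm 1}

\begin{theo}\label{t1}
Under $\mathbf{A_1}$ and $\mathbf{A_3}$, the iterates of Algorithm 1 satisfy
\[
\lim_{t\to\infty}C(F_t)=\inf_{F\in\lin(\mathscr F)}C(F).
\]
\end{theo}

The proof does not use the monotonicity of the steps. We therefore give it for a
range of step sizes wide enough to include Algorithm 2.

\begin{lem}\label{key}
Assume $\mathbf{A_1}$ and $\mathbf{A_3}$. Let $\mathscr H$ be a symmetric subset
of the unit ball of $L^2(\mu_X)$, let $F_0\in\lin(\mathscr H)$, and let
$F_{t+1}=F_t+w_{t+1}h_{t+1}$, where $h_{t+1}$ maximizes $\ell_{F_t}$ over
$\mathscr H$. Put
\[
s_t=\ell_{F_t}(h_{t+1})\quad\text{and}\quad\sigma_t=\min(s_0,\dots,s_t).
\]
If there are constants $a,b>0$ such that
\begin{equation}\label{steps}
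\min(a,b\sigma_t)\le w_{t+1}\le\frac{s_t}{2L}\qquad\text{for all }t\ge0,
\end{equation}
then $C(F_t)$ decreases to $\inf_{F\in\lin(\mathscr H)}C(F)$.
\end{lem}

\begin{proof}
By symmetry, $|\ell_{F_t}|\le s_t$ on $\mathscr H$, so $s_t$ and $w_{t+1}$ are
nonnegative. The left half of \eqref{two} and the right half of \eqref{steps}
give
\begin{equation}\label{descent}
C(F_t)-C(F_{t+1})\ge w_{t+1}(s_t-Lw_{t+1})\ge\tfrac12\,\sigma_tw_{t+1}.
\end{equation}
Thus $C(F_t)$ decreases to a limit $C_\infty\ge0$. It follows that
$\sigma_t\min(a,b\sigma_t)\to0$, that is, $\sigma_t\to0$.

Fix $G\in\lin(\mathscr H)$. Write $G-F_0$ as a finite combination of elements of
$\mathscr H$, and let $B$ be the sum of the absolute values of the coefficients.
Given $m\le t$, choose $j\le t$ with $s_j=\sigma_t$. Since
$G-F_j=G-F_0-\sum_{k=1}^jw_kh_k$, the right half of \eqref{two} gives
\[
C_\infty-C(G)\le C(F_j)-C(G)\le\ell_{F_j}(G-F_j)
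\le\sigma_t\,(B+w_1+\dots+w_t).
\]
For $m<k\le t$, \eqref{descent} shows that
$\sigma_tw_k\le\sigma_{k-1}w_k\le2\big(C(F_{k-1})-C(F_k)\big)$. These bounds
telescope, so
\[
C_\infty-C(G)\le\sigma_t\,(B+w_1+\dots+w_m)+2\big(C(F_m)-C_\infty\big).
\]
Let $t\to\infty$ and then $m\to\infty$ to get $C_\infty\le C(G)$. Since $G$ is
arbitrary and every $F_t$ lies in $\lin(\mathscr H)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Take $\mathscr H=\mathscr F$ and $h_t=f_t$. The step rule unrolls to
$w_{t+1}=\min(w_0,\sigma_t/(2L))$, which satisfies \eqref{steps} with $a=w_0$
and $b=1/(2L)$.
\end{proof}

\subsection{Algorithm 2}

\begin{theo}\label{t2}
Under $\mathbf{A_1}$ and $\mathbf{A_3}$, the iterates of Algorithm 2 with
$0<\nu\le1/(2L)$ satisfy
\[
\lim_{t\to\infty}C(F_t)=\inf_{F\in\lin(\mathscr P)}C(F).
\]
\end{theo}

The original statement also requires $\mathbf{A_2}$, and so excludes the
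unpenalized logit loss. All that remains to check is the familiar fact that a
least squares fit points in the direction of largest correlation.

\begin{proof}
Let $\mathscr H=\{h\in\mathscr P:\|h\|\le1\}$, so that
$\lin(\mathscr H)=\lin(\mathscr P)$. Fix $t$, and put $\ell=\ell_{F_t}$,
$Q(f)=\|f\|^2-2\ell(f)$, and $r=\|f_{t+1}\|$. Write $f_{t+1}=rh_{t+1}$ with
$h_{t+1}\in\mathscr H$, taking $h_{t+1}=0$ if $r=0$. The polynomial
$u\mapsto Q(uf_{t+1})$ is minimal at $u=1$, so $\ell(f_{t+1})=r^2$. Hence
$\ell(h_{t+1})=r$ and, for every $h\in\mathscr H$,
\[
-r^2=Q(f_{t+1})\le Q\big(\ell(h)h\big)\le-\ell(h)^2.
\]
Thus $h_{t+1}$ maximizes $\ell$ over $\mathscr H$, and $s_t=r$.
Lemma~\ref{key} applies with $w_{t+1}=\nu s_t$, $a=1$, and $b=\nu$.
\end{proof}

Strong convexity serves only to make the iterates themselves converge. The next
statement contains Corollaries 3.1 and 3.2 of \citet{BC17}, which assume in
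addition a smooth loss and a dense span.

\begin{cor}
In Theorem~\ref{t1} or~\ref{t2}, suppose that $\mathbf{A_2}$ also holds. Then
$(F_t)_t$ converges in $L^2(\mu_X)$ to the unique minimizer of $C$ on the closed
span $V$ of the weak learners.
\end{cor}

\begin{proof}
Since $C$ is continuous, $C(F_t)\to\inf_VC$. For $F,G\in V$, strong convexity at
the midpoint gives
\[
\frac\alpha8\|F-G\|^2\le\frac{C(F)+C(G)}2-\inf_VC.
\]
So $(F_t)_t$ is a Cauchy sequence, its limit is a minimizer, and any two
minimizers coincide.
\end{proof}

\section{Large sample properties}\label{s4}

We turn to the statistical theorem of \citet{BC17}. Let $(X_i,Y_i)$, $i\ge1$, be
independent copies of $(X,Y)$. The set $\mathscr X$ is now compact, and the law
$P$ of $X$ has a bounded density $g$ with $g_0=\inf_{\mathscr X}g>0$. For each
$n$, we are given a nonrandom partition of $\mathscr X$ into $N=N(n)$ cells
$A_1^n,\dots,A_N^n$, each of Lebesgue measure at least $v_n>0$. Thus
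\begin{equation}\label{cells}
p_j:=P(A_j^n)\ge g_0v_n\qquad\text{and}\qquad Ng_0v_n\le1.
\end{equation}
The cell containing $x$ is denoted by $A^n(x)$. The weak learners span the space
$V_n$ of functions that are constant on each cell. (The original proof also uses
that they span all of $V_n$; mere inclusion would allow a class of constants.)

Let $\phi:\R\times\mathscr Y\to\R_+$ be convex in its first argument, with
$\bar\phi=\sup_y\phi(0,y)<\infty$, and let $F^\star$ minimize
$A(F)=\E\phi(F(X),Y)$ over $L^2(P)$. We need one more assumption.
\begin{itemize}
\item[$\mathbf{A_4}$] For each $p\ge0$, the functions $\phi(\cdot,y)$,
$y\in\mathscr Y$, have a common Lipschitz constant $\zeta(p)>0$ on $[-p,p]$.
\end{itemize}
For a penalty $\gamma_n>0$, set
\[
\psi(x,y)=\phi(x,y)+\gamma_nx^2,\qquad
\bar F_n\in\argmin_{F\in V_n}\sum_{i=1}^n\psi(F(X_i),Y_i),\qquad
\rho_n=\sqrt{\frac{2\bar\phi}{g_0v_n\gamma_n}}.
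\]
This determines $\bar F_n$ on every cell that contains an observation. On empty
cells we take the value $0$; Remark~\ref{empty} covers other choices.

\begin{theo}\label{t3}
Suppose that $\mathbf{A_4}$ holds, that $F^\star$ is bounded, and that
$\diam A^n(X)\to0$ in probability. If
\[
\gamma_n\to0,\qquad N\to\infty,\qquad\frac{\log N}{nv_n}\to0,\qquad
\frac{\zeta(\rho_n)}{\sqrt{nv_n\gamma_n}}\to0,
\]
then $\E A(\bar F_n)\to A(F^\star)$.
\end{theo}

The original proof controls the empirical risk uniformly over a ball of $\R^N$,
using a Vapnik--Chervonenkis inequality and Dudley's entropy integral. Uniform
control is unnecessary, because the minimization splits into one scalar problem
per cell. Lemma~\ref{loo} applies to each of them the leave-one-out stability
method of \citet{BE02} and \citet{Z03}; see \citet{GS16} for related
dimension-dependent bounds.

\begin{proof}
Let $M=\sup|F^\star|$ and $\varepsilon>0$. Apply Lemma~\ref{loo} to the function
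given by Lemma~\ref{approx}, and bound $N$ by \eqref{cells}. For all large $n$,
\[
A(F^\star)\le\E A(\bar F_n)\le A(F^\star)+\varepsilon+\gamma_nM^2
+\frac{2\zeta(\rho_n)^2}{g_0\,nv_n\gamma_n}+\frac{8\bar\phi}{g_0\,nv_n}.
\]
The hypotheses imply $nv_n\to\infty$, and the last three terms tend to zero.
\end{proof}

\begin{rem}\label{empty}
The original statement leaves $\bar F_n$ unspecified on empty cells. Some
restriction is necessary, since for the squared loss large values there make
$\E A(\bar F_n)$ arbitrarily large. Any measurable choice in $[-\rho_n,\rho_n]$,
the range used in the original proof, is allowed. Indeed, it changes
$\E A(\bar F_n)$ by at most $\rho_n\zeta(\rho_n)q_n$, where
$q_n=\sum_jp_j(1-p_j)^n$. We have $q_n\le N/n$, and
$q_n\le e^{-ng_0v_n}\le1/N$ for large $n$. Hence $q_n\le1/\sqrt n$, and
$\rho_n\zeta(\rho_n)/\sqrt n\to0$ by hypothesis. With no restriction at all, one
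still has $A(\bar F_n)\to A(F^\star)$ in probability, because an empty cell
exists with probability at most $Ne^{-ng_0v_n}\to0$.
\end{rem}

\section{Some technical lemmas}\label{s5}

The two lemmas below are used only in Section~\ref{s4}, whose notation we keep.

\begin{lem}\label{approx}
Suppose that $\mathbf{A_4}$ holds, that $|F^\star|\le M$, and that
$\diam A^n(X)\to0$ in probability. For each $\varepsilon>0$ and all large $n$,
there is $G_n\in V_n$ with $|G_n|\le M$ and
$A(G_n)\le A(F^\star)+\varepsilon$.
\end{lem}

\begin{proof}
Continuous functions are dense in $L^1(P)$. After truncation, we obtain a
continuous $H:\mathscr X\to[-M,M]$ with
$\E|H(X)-F^\star(X)|<\varepsilon/\zeta(M)$. On each cell, let $G_n$ equal the
value of $H$ at some point of that cell. Since $H$ is uniformly continuous, the
bounded variables $G_n(X)-H(X)$ tend to zero in probability, hence in $L^1$. For
large $n$, therefore,
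$A(G_n)-A(F^\star)\le\zeta(M)\,\E|G_n(X)-F^\star(X)|\le\varepsilon$.
\end{proof}

\begin{lem}\label{loo}
Under $\mathbf{A_4}$, for every $G\in V_n$,
\[
\E A(\bar F_n)\le A(G)+\gamma_n\E G(X)^2
+\frac N{n+1}\Big(\frac{2\zeta(\rho_n)^2}{\gamma_n}+8\bar\phi\Big).
\]
\end{lem}

\begin{proof}
Keeping $\psi$ and the partition fixed, let $\hat F$ be the predictor computed
from $n+1$ observations, and $\hat F_i$ the one computed after deleting the
$i$th. Comparison with the value $0$ in each cell shows that all these
predictors are bounded by $r=\sqrt{\bar\phi/\gamma_n}$, and $r\le\rho_n$ by
\eqref{cells}. On $[-r,r]$, each $\psi(\cdot,y)$ is thus Lipschitz with constant
$K=\zeta(\rho_n)+2\gamma_nr$.

Consider a cell containing $m\ge1$ of the $n+1$ observations, with index set
$I$, and put $S(x)=\sum_{k\in I}\psi(x,Y_k)$. For $i\in I$, let $c$ and $c_i$ be
the values of $\hat F$ and $\hat F_i$ on this cell. Then $c$ minimizes the
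$2m\gamma_n$-strongly convex function $S$, while $c_i$ minimizes
$S-\psi(\cdot,Y_i)$ (trivially so if $m=1$). Consequently,
\[
m\gamma_n(c_i-c)^2\le S(c_i)-S(c)\le\psi(c_i,Y_i)-\psi(c,Y_i)\le K|c_i-c|.
\]
It follows that $|c_i-c|\le K/(m\gamma_n)$, and then that
$\psi(c_i,Y_i)-\psi(c,Y_i)\le K^2/(m\gamma_n)$. Summing over $i\in I$ and over
the cells, and using the optimality of $\hat F$, we get
\[
\sum_{i=1}^{n+1}\psi(\hat F_i(X_i),Y_i)
\le\sum_{i=1}^{n+1}\psi(\hat F(X_i),Y_i)+\frac{NK^2}{\gamma_n}
\le\sum_{i=1}^{n+1}\psi(G(X_i),Y_i)+\frac{NK^2}{\gamma_n}.
\]
Each $\hat F_i$ has the law of $\bar F_n$ and is independent of $(X_i,Y_i)$.
Since $\psi\ge\phi$, the left side has expectation at least
$(n+1)\,\E A(\bar F_n)$. Take expectations, divide by $n+1$, and use
$K^2\le2\zeta(\rho_n)^2+8\gamma_n\bar\phi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berasategui et~al.(2026)]{BBF26}
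M.~Berasategui, P.~M. Bern\'a, and A.~Falc\'o.
Dictionary-restricted first-order descent methods: Bounds and convergence rates.
arXiv:2603.12209, 2026.

\bibitem[Biau and Cadre(2017)]{BC17}
G.~Biau and B.~Cadre. Optimization by gradient boosting. arXiv:1707.05023, 2017.
Published in \emph{Advances in Contemporary Statistics and Econometrics},
pages 23--44. Springer, 2021. Numbering refers to the arXiv version.

\bibitem[Bousquet and Elisseeff(2002)]{BE02}
O.~Bousquet and A.~Elisseeff. Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Dud\'ik et~al.(2022)]{DST22}
M.~Dud\'ik, R.~E. Schapire, and M.~Telgarsky.
Astral space: Convex analysis at infinity. arXiv:2205.03260, 2022.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line
learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55:119--139, 1997.

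\bibitem[Friedman(2001)]{F01}
J.~H. Friedman. Greedy function approximation: A gradient boosting machine.
\emph{The Annals of Statistics}, 29:1189--1232, 2001.

\bibitem[Gonen and Shalev-Shwartz(2016)]{GS16}
A.~Gonen and S.~Shalev-Shwartz. Average stability is invariant to data
preconditioning. Implications to exp-concave empirical risk minimization.
arXiv:1601.04011, 2016.

\bibitem[Jones(1987)]{J87}
L.~K. Jones. On a conjecture of Huber concerning the convergence of projection
pursuit regression. \emph{The Annals of Statistics}, 15:880--882, 1987.

\bibitem[Mason et~al.(2000)]{MBBF00}
L.~Mason, J.~Baxter, P.~Bartlett, and M.~Frean. Boosting algorithms as gradient
descent. In \emph{Advances in Neural Information Processing Systems 12},
pages 512--518. MIT Press, 2000.

\bibitem[Temlyakov(2012)]{T12}
V.~N. Temlyakov. Greedy expansions in convex optimization.
arXiv:1206.0393, 2012.

\bibitem[Zhang(2003)]{Z03}
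T.~Zhang. Leave-one-out bounds for kernel methods.
\emph{Neural Computation}, 15:1397--1437, 2003.

\bibitem[Zhang and Yu(2005)]{ZY05}
T.~Zhang and B.~Yu. Boosting with early stopping: Convergence and consistency.
\emph{The Annals of Statistics}, 33:1538--1579, 2005.

\end{thebibliography}
\end{document}
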